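# ε-optimization schemes for cut and labeling problems in graphs that exclude a minor

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution is ε-optimal, in the sense of Orlin, Schulz and Sengupta, if it becomes exactly optimal once each cost coefficient is changed by a relative amount of at most ε. We show that, for every fixed ε > 0 and every fixed excluded minor, such solutions can be found in deterministic polynomial time for maximum cut with weights of either sign, Ising ground states in an arbitrary field, and minimum bisection. The same holds for multiway cut, the Potts model and unique games when the number of terminals or labels is fixed. Only edge costs are perturbed, and their magnitudes are unrestricted.

The proof has two parts. We first characterize the 0/1 problems, closed under fixing variables, that have a polynomial-time ε-optimization scheme. We then show that a minor-free graph can be given logarithmic treewidth, at little cost, by sliding a small fraction of its edges along other edges.

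*Keywords:* ε-optimization; Certified algorithms; Maximum cut; Potts model; Excluded minors; Treewidth

## 1. Introduction

Orlin, Schulz and Sengupta [19] proposed judging a solution by how far the data must move to make it optimal. A vector $c'$ is an *ε-perturbation* of $c$ if $|c'_j-c_j|\le\varepsilon|c_j|$ for all $j$, where $0<\varepsilon<1$. A solution is *ε-optimal* if it is optimal for some ε-perturbation of the costs. A *polynomial-time ε-optimization scheme* (PTEOS) finds such a solution in polynomial time for each fixed ε. It is *fully polynomial* (an FPTEOS) if the time is also polynomial in $1/\varepsilon$.

This guarantee is most useful when the objective has no natural zero. Maximizing a cut, minimizing the uncut weight, and minimizing the energy of a spin glass are three different approximation problems, but they are the same ε-optimization problem. The guarantee is also demanding. The error against a competing solution must be small relative to the part of the instance on which the two solutions differ, however light that part is.

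Theorem 4.2 of [19] obtains this guarantee from a fully polynomial approximation scheme. It requires accuracy of order $\varepsilon/n$, and so does not reach strongly NP-hard problems. We treat the following family of such problems.

> **The labeling problem.** We are given a graph $G=(V,E)$, a set of $q\ge2$ labels, and vertex costs $f_v(i)$ of arbitrary sign. Each edge $e=uv$ has a cost $c_e\ge0$ and a permutation $\sigma_e$ of the labels. A labeling $y$ *violates* $e$ if $y_v\ne\sigma_e(y_u)$. Minimize $\sum_v f_v(y_v)$ plus the cost of the violated edges. Optionally, the number of vertices receiving each label is prescribed.

Identity permutations give the Potts model, also called uniform metric labeling. Two labels give the Ising model, which is NP-hard even on planar graphs [6].

Algorithms with this type of guarantee are now also called *certified* [17]. They solve exactly the stable instances of Bilu and Linial [7]. In general graphs, the known multiplicative perturbation factors include $O(\sqrt{\log n}\log\log n)$ for maximum cut [17,18], $2-2/k$ for stable $k$-terminal multiway cut [4], and 2 for the Potts model [15]. Factors arbitrarily close to 1 are known on planar graphs for vertex problems such as independent set and dominating set, with polynomially bounded weights [3,10,17]. The classical approximation schemes for minor-free maximum cut [12] and planar spin glasses [5] lose a fraction of the total weight, so they do not give ε-optimality.

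### Main results

Throughout, $h\ge4$, all data are rational, and graphs may have parallel edges but no loops.

1. For fixed $h$ and $q$, the labeling problem on $K_h$-minor-free graphs has a deterministic PTEOS that perturbs only the edge costs (Theorem 4.1). Vertex costs and prescribed cardinalities are respected exactly. To our knowledge, this is new even for the planar Ising model in a field.

2. On these graphs, maximum cut, minimum bisection, and multiway cut with a fixed number of terminals have a PTEOS. Their γ-stable instances can be solved exactly in polynomial time for every fixed $\gamma>1$ (Corollaries 4.2 and 4.3). Without an excluded minor, the scheme for maximum cut with signed weights is impossible already on two-layer grids, unless P = NP (Proposition 4.4).

3. A 0/1 problem that is closed under fixing variables and rescaling costs has a PTEOS if and only if it has what we call a local approximation scheme (Theorem 2.2). No bound on the costs is needed.

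4. A $K_h$-minor-free graph can be given treewidth $h^{O(1)}(\log n)/\delta$ by edge slides that move a δ fraction of its edges and increase its weighted length by a factor of at most $1+\delta$ (Theorem 3.5).

The last result builds on Le's recent embedding of minor-free metrics into graphs of logarithmic treewidth [16]. We take three ideas from that work: hitting all balls of a given measure, thickening paths in proportion to the distance from their roots, and recursing on contracted pieces. Our application needs more than preserved distances: most edges must stay in place, and moved edges must carry their constraints along. We also find the separators differently, by adapting an argument of Alon, Seymour and Thomas [1]. This avoids the Robertson–Seymour structure theorem used in [16] and makes the width polynomial in $h$.

## 2. ε-optimization schemes and local approximation

In this section, an instance has a finite set of solutions and a cost vector $c\in\mathbb Q^m$. Each solution $s$ has a vector $x(s)\in\{0,1\}^m$ and a fixed cost $\varphi(s)$, both computable in polynomial time. We minimize
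$$\operatorname{val}(s):=\varphi(s)+c\,x(s).$$
Only $c$ is perturbed; the setting of [19] is $\varphi=0$. We assume that some solution can be found in polynomial time, and that multiplying the $c_j$ by positive rationals yields another instance. Define
$$D(s,z):=\sum_j |c_j|\,|x_j(s)-x_j(z)|.$$
This distance satisfies the triangle inequality. The following reformulation is standard [17,19].

**Observation 2.1.** *A solution $s$ is ε-optimal if and only if $\operatorname{val}(s)\le\operatorname{val}(z)+\varepsilon D(s,z)$ for all solutions $z$.*

**Proof.** An ε-perturbation increases $\operatorname{val}(z)-\operatorname{val}(s)$ by at most $\varepsilon D(s,z)$. The perturbation $c'_j=c_j+\varepsilon|c_j|(1-2x_j(s))$ attains this bound for all $z$ simultaneously. □

A *local approximation scheme* receives an instance and a solution $s$. For each fixed $\delta>0$, it returns in polynomial time a solution $t$ with
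$$\operatorname{val}(t)\le\operatorname{val}(z)+\delta D(s,z)\qquad\text{for all solutions } z. \tag{2.1}$$
Here the distance is measured from the known solution $s$, whereas in Observation 2.1 it is measured from the output.

A *restriction* of an instance is specified by a solution and a set of indices. It consists of all solutions whose vectors agree with the given one on those indices.

**Theorem 2.2.** *The restrictions of a problem have a PTEOS if and only if they have a local approximation scheme. The PTEOS makes $O(m^4/\varepsilon^2)$ calls to the local scheme, with accuracy $\varepsilon/8$.*

Repeated improvement is the usual way to obtain certified algorithms [17], but its direct analysis gives a pseudopolynomial number of steps. We combine it with fixing large coefficients first, as in [19]. The difficulty is that later improvements might destroy the guarantee for variables already fixed. A small penalty on changes prevents this.

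**Proof.** Suppose first that there is a PTEOS, and let $\delta\le1$. Put $c'_j=c_j+\frac\delta2|c_j|(1-2x_j(s))$. Up to a constant, the new objective is $\operatorname{val}(z)+\frac\delta2D(s,z)$. Let $t$ be $\delta/4$-optimal for it. Since $|c'_j|\le2|c_j|$, Observation 2.1 gives
$$\operatorname{val}(t)+\tfrac\delta2D(s,t)\le\operatorname{val}(z)+\tfrac\delta2D(s,z)+\tfrac\delta2D(t,z).$$
The triangle inequality yields (2.1).

Conversely, suppose that there is a local scheme. Let
$$\delta:=\varepsilon/4,\qquad M:=(3m+4)/\delta,\qquad \tau_i:=M^{-i}\max_j|c_j|.$$
For $i\ge1$, define the block $J_i:=\{j:\tau_i<|c_j|\le\tau_{i-1}\}$, and let $D_i$ be the part of $D$ contributed by $J_i$.

Given $s$ and $i$, fix the blocks before $J_i$. Replace $c_j$ by $c_j+2\delta|c_j|(1-2x_j(s))$ for $j\in J_i$, and call the local scheme with accuracy $\delta/2$. Its answer $t=\text{STEP}(s,i)$ satisfies
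$$\operatorname{val}(t)+2\delta D_i(s,t)\le\operatorname{val}(z)+2\delta D_i(s,z)+\delta D(s,z) \tag{2.2}$$
for all $z$ that agree with $s$ on the fixed blocks. We run the algorithm in Fig. 1.

```
Let s be any solution.
for each nonempty block J_i, in order of increasing i, do
    repeat
        t := STEP(s, i);
        if val(t) + 2δ·D_i(s,t) < val(s) − τ_{i+1}, then s := t
    until s was not replaced.
Fix all blocks, call the local scheme once more, and return its answer s*.
```
*Fig. 1. From a local approximation scheme to a PTEOS.*

After the first replacement in stage $i$, inequality (2.2) puts $\operatorname{val}(s)$ within $m\tau_{i-1}$ of the optimum of the current restriction. Each further replacement gains more than $\tau_{i+1}$. A stage therefore makes at most $mM^2+2$ calls, and there are at most $m$ stages.

Let $s_i$ be the solution after stage $i$, with $s_i=s_{i-1}$ if $J_i$ is empty. If $J_i$ is nonempty, the stopping rule and (2.2) give
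$$\operatorname{val}(s_i)\le\operatorname{val}(z)+2\delta D_i(s_i,z)+\delta D(s_i,z)+\tau_{i+1} \tag{2.3}$$
for all $z$ that agree with $s_i$ on the earlier blocks.

We next show that the solution moves little after such a stage. Summing over the replacements in stage $i+1$ gives
$$\operatorname{val}(s_{i+1})+2\delta D_{i+1}(s_i,s_{i+1})\le\operatorname{val}(s_i).$$
Add (2.3) with $z=s_{i+1}$. These two solutions agree on $J_1,\dots,J_i$, and the blocks after $J_{i+1}$ contribute at most $m\tau_{i+1}$ to $D$. Hence
$$\delta D_{i+1}(s_i,s_{i+1})\le(\delta m+1)\tau_{i+1}.$$
As $s^*$ agrees with $s_{i+1}$ on $J_1,\dots,J_{i+1}$, we obtain
$$\delta D(s_i,s^*)\le(2\delta m+1)\tau_{i+1}\le(m+1)\tau_{i+1}. \tag{2.4}$$

Now let $z$ be any solution. If $D(s^*,z)=0$, the final call ensures $\operatorname{val}(s^*)\le\operatorname{val}(z)$. Otherwise, let $J_i$ be the first block on which $z$ and $s^*$ differ, so that $D(s^*,z)>\tau_i$. The objective never increases during the algorithm. By (2.3) and (2.4),
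$$\begin{aligned}
\operatorname{val}(s^*)&\le\operatorname{val}(z)+3\delta D(s_i,z)+\tau_{i+1}\\
&\le\operatorname{val}(z)+3\delta D(s^*,z)+(3m+4)\tau_{i+1}\\
&\le\operatorname{val}(z)+4\delta D(s^*,z).
\end{aligned}$$
Observation 2.1 completes the proof. □

## 3. Sliding edges in graphs that exclude a minor

Let $G=(V,E)$ have $n\ge2$ vertices. Each edge has a *length* $\ell_e>0$ and a *weight* $a_e\ge0$. The *volume* of $G$ is $\sum_e a_e\ell_e$.

Let $e=uv$ and $g=uu'$ be edges with $u'\ne v$. To *slide $e$ along $g$*, we replace the end $u$ of $e$ by $u'$, add $\ell_g$ to $\ell_e$, and add $a_e$ to $a_g$. The volume grows by $2a_e\ell_g$. We say that $e$ has been *moved*; the edge $g$ has not. Our aim is to reach small treewidth by slides.

In this section, "efficiently" means in time $n^{h^{O(1)}}$ times a polynomial in the input size. Lengths are *generic* if distinct edge sets have distinct total lengths. Any lengths can be made generic while increasing each by a factor of at most 2: scale them to integers, add $2^{-i}$ to the $i$th, and scale back.

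### 3.1. Hitting heavy balls

We use three known facts.

- A simple $K_h$-minor-free graph on $s$ vertices has at most $\Delta s$ edges, where $1\le\Delta=O(h\sqrt{\log h})$ [22].
- The balls of a $K_h$-minor-free graph form a set system of VC-dimension less than $h$ [9,11]. This extends to rational lengths by subdividing edges.
- For any probability measure, a finite set system of VC-dimension at most $h$ has a set of $O((h/\alpha)\log(h/\alpha))$ points meeting every member of measure greater than α [14].

The next lemma is a measure version of the ball-hitting theorem of [8], which is used in [16]. We prove it by the counting method of Pyrga and Ray [20].

**Lemma 3.1.** *There is a $\kappa=h^{O(1)}$, $\kappa\ge1$, with the following property. Let $G$ be connected and $K_h$-minor-free, with generic lengths and distance function $d$. Let μ be a measure on $V$ of total at most 1, and let $0<\eta\le1$. One can efficiently find a nonempty set $Z$ with $|Z|\le\kappa/\eta$ such that*
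$$\mu\{u:d(v,u)<d(v,Z)\}<\eta\qquad\text{for all }v.$$

**Proof.** Put into $Z$ one arbitrary vertex and all vertices of measure at least η. Call a ball *critical* if it is the smallest ball about its center of measure at least η, and contains no vertex of measure at least η. It suffices to meet all critical balls. By genericity, each has measure less than $2\eta$.

Choose a maximal family $B_1,\dots,B_s$ of critical balls whose pairwise intersections have measure at most $\eta/(2\Delta)$. Let $B_i$ have center $v_i$ and radius $r_i$. Assign each vertex $u$ to the index $i$ minimizing $d(u,v_i)-r_i$, breaking ties by index.

If $u$ is assigned to $i$, so is the whole shortest path from $u$ to $v_i$. Also, $v_i$ is assigned to $i$, since otherwise $B_i$ would lie inside another $B_j$. The resulting cells are therefore nonempty and connected. Their adjacency graph is a minor of $G$ and has at most $\Delta s$ edges.

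Let $I(u):=\{i:u\in B_i\}$. If $i\in I(u)$ and a vertex $p$ of the shortest path from $v_i$ to $u$ lies in cell $j$, then
$$d(u,v_j)-r_j\le d(u,p)+d(p,v_i)-r_i\le0.$$
Thus $j\in I(u)$. Every member of $I(u)$ is therefore joined within $I(u)$ to the cell of $u$, so $I(u)$ spans at least $|I(u)|-1$ edges of the cell graph. Multiplying by $\mu(u)$ and summing gives
$$s\eta-1\le\Delta s\cdot\frac{\eta}{2\Delta}.$$
Hence $s\le2/\eta$.

By maximality, every critical ball contains more than a $1/(4\Delta)$ fraction of the measure of some $B_i$. For each $i$, some $h^{O(1)}$ vertices meet all balls with this property. We find them by exhaustive search and add them to $Z$. □

### 3.2. Separating by a forest

In this subsection, $G$ is $K_h$-minor-free with generic lengths, and $K$ is a positive integer. We fix a measure μ with $\mu(V)\le1$ and a number $W$ such that
$$\sum_{e\ni v}a_e\ell_e\le W\mu(v)\qquad\text{for all }v. \tag{3.1}$$

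The *depth* of a vertex in a rooted forest $F$ is the length of its path to the root. Write $F^\circ$ for the set of non-root vertices. For $R\subseteq V$, define
$$\operatorname{toll}(F,R):=\sum_{e=uv:\ u\in V(F),\ v\in R\setminus V(F)}a_e\operatorname{depth}(u).$$
Sliding these edges along $F$ to the roots increases the volume by twice the toll.

Let $G[R]$ be connected, and let $d$ denote distance in $G[R]$. A *ray* is a shortest path in $G[R]$ from a vertex $v$ to a vertex $y$, called its *tip*. We allow $v=y$. The *shadow* of the ray is $\{u\in R:d(v,u)<d(v,y)\}$.

**Lemma 3.2.** *Consider a nonempty family of rays with set of tips $Y$, and let $S$ be the union of their shadows. One can efficiently find a forest $F$ in $G[R]$, rooted at $Y$ and containing all vertices of the rays, such that $F^\circ\subseteq S$ and $\operatorname{toll}(F,R)\le2W\mu(S)$.*

**Proof.** For $u\in R$, let $\psi(u)$ be the minimum of $d(u,p)/d(p,y)$ over all rays and all their vertices $p$ other than the tip $y$. An empty minimum is infinite. For $0\le\theta<1$, let
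$$X_\theta:=Y\cup\{u:\psi(u)\le\theta\},$$
and let $F_\theta$ be a shortest-path forest from $Y$ in $G[X_\theta]$.

Suppose that $\psi(u)\le\theta$, with the minimum attained at $p$ on a ray from $v$ to $y$. Then $d(v,u)<d(v,p)+d(p,y)=d(v,y)$, so $u\in S$. The shortest path from $u$ to $p$ lies in $X_\theta$, as does the ray. Hence $u$ belongs to $F_\theta$ and has depth at most $2d(p,y)$.

For an edge $e=uu'$ of $G[R]$, we have $\psi(u')\le\psi(u)+\ell_e/d(p,y)$. If θ is uniformly random, then $\psi(u)\le\theta<\psi(u')$ has probability at most $\ell_e/d(p,y)$. The expected contribution of $e$ at $u$ is therefore at most $2a_e\ell_e$. Roots contribute nothing. By (3.1), the expected toll is at most $2W\mu(S)$. There are at most $n$ distinct sets $X_\theta$, and we take the best. □

Call a rooted forest *cheap for $R$* if it has at most $6h\kappa K$ roots and satisfies
$$\mu(F^\circ)\le 6h/K,\qquad \operatorname{toll}(F,R)\le12hW/K.$$

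**Lemma 3.3.** *Let $G[R]$ be connected, and let $A_1,\dots,A_t$ be nonempty subsets of $R$, where $0\le t\le h$. One can efficiently find a nonempty forest $F$ in $G[R]$ that is cheap for $R$ and satisfies one of the following:*

(i) *$G[V(F)]$ is connected and meets every $A_i$;*

(ii) *every component of $G[R\setminus V(F)]$ misses some $A_i$.*

**Proof.** Apply Lemma 3.1 to $G[R]$ with $\eta=1/K^2$, and put $\rho(v):=d(v,Z)$. Form an unweighted graph Γ on $R$ by joining $u$ and $v$ if they are adjacent in $G$ or if $d(u,v)\le\max\{\rho(u),\rho(v)\}$.

Suppose first that some vertex is within $K$ steps in Γ of every $A_i$. The corresponding paths form a connected subgraph of Γ with at most $tK$ edges. Take each of its vertices as a one-vertex ray. For each of its edges $uv$ that is not in $G$, name the ends so that $d(u,v)\le\rho(v)$, and take the ray from $v$ to $u$. The shadow of this ray has measure less than η. There are at most $tK+1$ tips, and the shadows have total measure at most $t/K$.

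The vertices of these rays induce a connected subgraph of $G$. Every tree supplied by Lemma 3.2 contains one of them, so we obtain (i).

Otherwise, every vertex is more than $K$ steps from some $A_i$. Fix $i$, and let $L_j$ be the set of vertices exactly $j$ steps from $A_i$ in Γ. The measure $\nu(X):=\mu(X)+\eta|X\cap Z|/\kappa$ has total at most 2. Hence some $j\in\{1,\dots,K\}$ satisfies
$$\nu(L_{j-1}\cup L_j\cup L_{j+1})\le6/K.$$
From each $v\in L_j$, take a ray to the nearest vertex of $Z$. Its tip and shadow lie within distance $\rho(v)$ of $v$, and hence in these three layers. We obtain at most $6\kappa K$ tips, and the union of the shadows has measure at most $6/K$.

Do this for every $i$, and apply Lemma 3.2 to all the rays together. The resulting forest is cheap. If $v$ is more than $K$ steps from $A_i$, every path in $G[R]$ from $v$ to $A_i$ meets the layer chosen for $i$. Thus the forest is nonempty and (ii) holds. □

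We now use this alternative in the clique-growing argument of [1].

**Lemma 3.4.** *For any probability measure β on $V$, one can efficiently find a set $U\subseteq V$ and a rooted forest $F$ in $G[U]$ such that:*

(a) *every vertex of $U$ with a neighbor outside $U$ belongs to $F$;*

(b) *the set $U\setminus V(F)$ and each component of $G-U$ have β-measure at most $1/2$;*

(c) *$F$ has at most $6h^2\kappa K$ roots, $\mu(F^\circ)\le6h^2/K$, and $\operatorname{toll}(F,V\setminus U)\le12h^2W/K$.*

**Proof.** If no component of $G$ has β-measure above $1/2$, take $U=\emptyset$. Otherwise, we maintain:

- a connected set $R$ with $\beta(R)>1/2$;
- disjoint connected sets $C_1,\dots,C_t$ outside $R$, adjacent to each other and to $R$;
- forests $F_i$ in $G[C_i]$, each cheap for $R$, which together contain every neighbor of $R$ outside $R$.

Initially, $R$ is the large component and $t=0$. The sets $C_i$ and $R$ form a $K_{t+1}$ minor, so $t\le h-2$ throughout.

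Let $A_i$ be the set of neighbors of $C_i$ in $R$, and obtain $F'$ from Lemma 3.3. If all components of $G[R\setminus V(F')]$ have β-measure at most $1/2$, we finish with
$$U:=(V\setminus R)\cup V(F'),\qquad F:=F'\cup F_1\cup\dots\cup F_t.$$
Otherwise, let $R'$ be the component of measure above $1/2$.

In case (i), add $C_{t+1}:=V(F')$ with $F_{t+1}:=F'$, and replace $R$ by $R'$.

In case (ii), choose $i$ with $A_i\cap R'=\emptyset$. Transfer from $R$ to $C_i$ all components of $G[R\setminus R']$ that meet $A_i$. The enlarged $C_i$ is connected. So is the new $R$, because every component of $G[R\setminus R']$ is adjacent to $R'$.

All of $A_i$ has been transferred. Hence every edge from the new $C_i$ to the new $R$ joins a transferred vertex to $R'$, and that vertex must lie in $F'$. Each tree of $F'$ has been transferred entirely or not at all. Replace $F_i$ by the transferred trees. This forest is cheap for the new $R$, since its edges to that set end in $R'$ and were counted in the toll of $F'$.

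In both cases, the other forests remain cheap as $R$ shrinks. Discard any $C_j$ that is no longer adjacent to $R$, together with $F_j$. The invariants hold again and $R$ is strictly smaller, so there are at most $n$ rounds. □

### 3.3. Logarithmic treewidth

**Theorem 3.5.** *Let $G$ be $K_h$-minor-free, with positive lengths and non-negative weights. Let π be a measure on $E$, and let $0<\delta\le1$. One can efficiently find a sequence of slides, and a tree decomposition of the resulting graph, such that:*

(a) *the width is at most $h^{O(1)}(\log n)/\delta$;*

(b) *the volume grows by a factor of at most $1+\delta$;*

(c) *the moved edges have measure at most $\delta\pi(E)$.*

**Proof.** Set
$$T:=2\lceil\log_{4/3}n\rceil+2,\quad K:=\lceil576h^2T/\delta\rceil,\quad \alpha:=6h^2/K,\quad r:=6h^2\kappa K.$$
Then $\alpha\le\delta/(96T)$.

A *piece* is a $K_h$-minor-free graph $G'$ with a set $B$ of boundary vertices. Its other vertices are *interior*. We process pieces recursively, starting with $(G,\emptyset)$ at level 0. A piece without interior vertices becomes a leaf with bag $B$.

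Consider any other piece. At an odd level with $B\ne\emptyset$, let β be uniform on $B$. Otherwise, let β be uniform on the interior. Define
$$\mu(v):=\frac13\left(\beta(v)+\frac{\sum_{e\ni v}a_e\ell_e}{2\operatorname{vol}(G')}+\frac{\sum_{e\ni v}\pi(e)}{2\pi(E(G'))}\right),$$
where the sums range over edges of $G'$ and terms with zero denominator are omitted. Apply Lemma 3.4 with $W=12\operatorname{vol}(G')$, using generic lengths between ℓ and $2\ell$. Condition (3.1) holds, and the toll is no larger under the true lengths.

Let $Y$ consist of the roots of $F$ and the vertices of $B\cap V(F)$. Make all of them roots by removing their parent edges from $F$; no depth increases. Slide every edge leaving $U$ along the forest until its end in $U$ is a root. Give the piece the bag $B\cup Y$ and the following children:

- the graph $G'[U]$, with boundary $(B\cap U)\cup Y$;
- for each component $O$ of $G'-U$, the graph on $O\cup Y$ formed by the edges with an end in $O$, with boundary $(B\cap O)\cup Y$.

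A child of the second kind arises by contracting the trees and deleting vertices and edges. Thus all children are $K_h$-minor-free. They partition the edges of the piece, and their interiors are disjoint.

*Width.* Before the extra roots are added, $\beta(F^\circ)\le3\alpha\le1/4$. By Lemma 3.4(b), each child has β-measure at most $3/4$ apart from the at most $r$ original roots. At an even level, the interior therefore shrinks by a factor of $3/4$ and the boundary grows by at most $r$. At an odd level, the interior does not grow and the new boundary has size at most $3|B|/4+r$.

By induction, boundaries have size at most $7r$ at even levels and $8r$ at odd levels. Bags have size at most $9r$. There are at most $T$ levels of splitting, each with at most $n$ non-leaf pieces.

Every edge ends up in a leaf, whose bag contains both its ends. The pieces in which a vertex $v$ is interior form a path from the top, and $v\in Y$ in the last of them. The bags containing $v$ are those of this piece and of its descendants that contain $v$. They form a subtree, so we have a tree decomposition.

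*Volume.* The slides in a piece add at most $4\alpha W=48\alpha\operatorname{vol}(G')$. The total growth factor is at most $(1+48\alpha)^T\le e^{\delta/2}\le1+\delta$.

*Moved edges.* An edge moved in a piece has an end in $F^\circ$. These edges have measure at most $6\alpha\pi(E(G'))$. Summing over all pieces gives at most $6\alpha T\pi(E)\le\delta\pi(E)$. □

After a sequence of slides, the new length of $e$ is $\sum_gN_{eg}\ell_g$. Here the $N_{eg}$ are non-negative integers that depend only on the slides, and $N_{ee}\ge1$. Let $\hat a$ denote the new weights, and define the *load* of an original edge $g$ by
$$\lambda_g:=\sum_e\hat a_eN_{eg}\ \ge\ a_g.$$
The new volume is $\sum_g\lambda_g\ell_g$. All these numbers have polynomial size, since they arise from polynomially many additions followed by one sum of products.

We now eliminate the lengths, using the exchange between distances and capacities due to Räcke [21]; see also [2].

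**Corollary 3.6.** *Let $G$ be $K_h$-minor-free with weights $a\ge0$, and let $0<\delta\le1$. One can efficiently find a list of graphs, each obtained from $G$ by slides and given with a tree decomposition of width $h^{O(1)}(\log n)/\delta$, such that:*

(a) *the average load of every edge $g$ is at most $(1+\delta)a_g$;*

(b) *every edge of weight zero is moved in at most a δ fraction of the graphs.*

**Proof.** We may assume $m:=|E|\ge2$. Put $\delta':=\delta/5$, start with $u_g:=1$ for all $g$, and perform $N:=\lceil m\log_2m\rceil$ rounds.

In each round, let $p_g:=u_g/\sum_eu_e+1/m$, so that $\sum_gp_g=2$. Let $a_{\min}$ be the least positive weight, or 1 if there is none. If $a_g>0$, set $\ell_g:=p_g/a_g$ and $\pi(g):=0$. If $a_g=0$, set $\ell_g:=5/a_{\min}$ and $\pi(g):=p_g$. Apply Theorem 3.5 with $\delta'$, and add the result to the list.

The new volume is at most 4, and any positive load is at least $a_{\min}$. Thus edges of weight zero have load zero. If $a_g>0$, let $\xi_g:=\lambda_g/a_g-1\ge0$. Otherwise, let $\xi_g$ indicate whether $g$ was moved. Theorem 3.5 gives $\sum_gp_g\xi_g\le2\delta'$, and in particular $\xi_g\le2\delta'm$.

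Multiply each $u_g$ by $1+\xi_g/(2\delta'm)$. This factor is at least $2^{\xi_g/(2\delta'm)}$, while $\sum_gu_g$ grows by a factor of at most $1+1/m$. The average $\bar\xi_g$ over all rounds therefore satisfies
$$2^{N\bar\xi_g/(2\delta'm)}\le me^{N/m}\le(2e)^{N/m}.$$
Hence $\bar\xi_g\le2\delta'\log_2(2e)\le\delta$. □

## 4. Polynomial-time ε-optimization schemes for specific problems

### 4.1. The labeling problem

**Theorem 4.1.** *Given a labeling instance on a $K_h$-minor-free graph and $0<\varepsilon<1$, one can deterministically find an ε-perturbation of the edge costs and a labeling that is optimal for the perturbed instance. The running time is*
$$n^{h^{O(1)}(\log q)/\varepsilon}$$
*times a polynomial in the input size, with a further factor $n^{O(q)}$ if cardinalities are prescribed. For fixed $h$ and $q$, this is a PTEOS.*

**Proof.** Call a labeling *admissible* if it meets the prescribed cardinalities, if any. Write $f(y):=\sum_vf_v(y_v)$, and let $\chi_e(y)$ indicate whether $y$ violates $e$.

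We take as solutions the pairs $(y,x)$ with $y$ admissible, $x\in\{0,1\}^E$, and $x\ge\chi(y)$. The fixed cost is $f(y)$. Thus a solution may pay for a satisfied edge, and fixing $x_e=1$ places no condition on $y$. Perturbed costs are non-negative, so an optimal pair always contains an optimal labeling. By Theorem 2.2, it suffices to give a local approximation scheme for restrictions. The perturbation is then the one in Observation 2.1.

Let $s=(y^s,x^s)$ be the given solution, and let $J$ be the set of fixed edges. Choose $\Lambda>\sum_ec_e+2\sum_v\max_i|f_v(i)|$. Define losses $a_e$ and gains $b_e$ as follows.

| | $e\notin J$ | $e\in J$ |
|---|---|---|
| $x^s_e=0$ | $a_e=c_e,\ b_e=0$ | $a_e=\Lambda,\ b_e=0$ |
| $x^s_e=1$ | $a_e=0,\ b_e=c_e$ | $a_e=b_e=0$ |

Put
$$A(y):=\sum_ea_e\chi_e(y),\qquad B(y):=\sum_eb_e(1-\chi_e(y)).$$
We will find an admissible $y$ such that
$$f(y)+A(y)-B(y)\le f(y')+(1+\delta)A(y')-(1-\delta)B(y') \tag{4.1}$$
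for every admissible $y'$.

Apply Corollary 3.6 to the weights $a$, and carry the constraints along with the slides. When $e=uv$ slides along $g=uu'$, the new edge $e'=u'v$ receives the composition of the permutations from $u'$ to $u$ and from $u$ to $v$. Any two of these three constraints imply the third. Consequently,
$$\chi_e\le\chi_{e'}+\chi_g,\qquad \chi_{e'}\le\chi_e+\chi_g.$$

For a graph in the list, let $\hat A(y)$ be the total new weight of its violated edges. By the first inequality, a slide never decreases the violated weight. By the second and induction, the violation indicator of the final version of $e$ is at most $\sum_gN_{eg}\chi_g$. Hence
$$A(y)\le\hat A(y)\le\sum_g\lambda_g\chi_g(y). \tag{4.2}$$
Let $\hat B\le B$ be the part of $B$ contributed by the edges that were not moved.

The function $f+\hat A-\hat B$ is a sum of terms on the vertices and edges of a graph with a tree decomposition of width $w=h^{O(1)}(\log n)/\delta$. Standard dynamic programming minimizes it exactly, using $q^{w+1}$ labelings per bag. If cardinalities are prescribed, the table also records how often each label has been used.

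Do this for every graph in the list, and let $y$ attain the smallest of the minima. By (4.2), this smallest value is at least the left side of (4.1). It is also at most the average over the list of $f(y')+\hat A(y')-\hat B(y')$. Edges with $b_e>0$ have $a_e=0$, so (4.2) and Corollary 3.6 bound this average by the right side of (4.1).

Taking $y'=y^s$ in (4.1) shows that $y$ violates no edge of weight Λ. Define $t=(y,x)$ by setting $x_e=x^s_e$ on $J$ and $x_e=\chi_e(y)$ elsewhere. Then $t$ belongs to the restriction, and
$$\operatorname{val}(t)=cx^s+f(y)+A(y)-B(y).$$

Finally, let $z=(y',x')$ be any solution in the restriction. Let $P$ be the cost of the edges paid for in $z$ but not in $s$, and let $Q$ be the cost of those paid for in $s$ but not in $z$. Then $A(y')\le P$ and $B(y')\ge Q$. By (4.1),
$$\operatorname{val}(t)\le cx^s+f(y')+P-Q+\delta(P+Q)=\operatorname{val}(z)+\delta D(s,z).$$
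This is (2.1). □

### 4.2. Cut problems and stable instances

**Corollary 4.2.** *For fixed $h$, the following problems on $K_h$-minor-free graphs have a deterministic PTEOS:*

(a) *maximum cut with weights of arbitrary sign;*

(b) *the Ising ground state problem with arbitrary couplings and fields, where only the couplings are perturbed;*

(c) *minimum bisection, with exact balance;*

(d) *multiway cut with non-negative weights and a fixed number of terminals.*

*For multiway cut with any number of terminals, an ε-optimal solution can be found in time $n^{O(\log\log n)}$ times a polynomial in the input size, for fixed $h$ and ε.*

**Proof.** For (a), use two labels. An edge of weight $w_e$ has cost $|w_e|$. It asks for different labels if $w_e>0$, and for equal labels otherwise. The cut weight and the violated cost have a constant sum, both before and after perturbation. Part (b) is the same, with the fields as vertex costs. Part (c) uses the signs reversed and prescribed cardinalities.

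For (d), use one label per terminal and identity permutations. Enforce each terminal's label by vertex costs exceeding $2\sum_ec_e$.

With arbitrarily many terminals, we instead admit only labelings that give each terminal its own label. Minimizing $\hat A-\hat B$ is then, up to a constant, a multiway cut problem of treewidth $w=O(\log n)$. The dynamic program needs only a partition of each bag and a flag per class saying whether it is already attached to a terminal. This gives $w^{O(w)}=n^{O(\log\log n)}$ states. □

An instance of a cut problem is *γ-stable* [7] if its optimal cut remains the unique optimum whenever the edge weights are multiplied by arbitrary factors in $[1,\gamma]$.

**Corollary 4.3.** *For fixed $h$ and $\gamma>1$, the γ-stable $K_h$-minor-free instances of problems (a), (c) and (d) can be solved exactly in polynomial time.*

**Proof.** Take $\varepsilon=(\gamma-1)/(\gamma+1)$. Dividing an ε-perturbation by $1-\varepsilon$ gives factors in $[1,\gamma]$. Thus the only ε-optimal cut is the optimal one. □

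### 4.3. Limits of the scheme

**Proposition 4.4.** *Unless P = NP:*

(a) *maximum cut with weights of arbitrary sign has no PTEOS on $k\times k\times2$ grids;*

(b) *Theorem 4.1 fails on planar graphs with three labels if constraints $y_u\ne y_v$ are allowed;*

(c) *the planar labeling problem with two labels has no FPTEOS.*

**Proof.** For (a), let $G_0$ be an unweighted graph with vertices $1,\dots,k$ and $m$ edges. Represent vertex $i$ by row $i$ of the lower layer and column $i$ of the upper layer, joined at position $(i,i)$. Give all these edges weight $-(2m+1)$. For each edge $ij$ of $G_0$ with $i<j$, give the vertical edge at $(i,j)$ weight 1. All other weights are zero.

The violated cost of an ε-optimal solution is at most $(1+\varepsilon)/(1-\varepsilon)$ times the minimum [19, Lemma 4.1]. For $\varepsilon=1/40$, it therefore cuts no negative edge. It yields a cut of $G_0$ whose number of uncut edges is within a factor $1+2/39$ of the minimum. A maximum cut contains at least half of the edges, so our cut has at least $37/39$ of the maximum size. Since $37/39>16/17$, finding it is NP-hard [13].

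For (b), an ε-optimal labeling with unit edge costs and zero vertex costs is a proper 3-coloring whenever one exists. Planar 3-colorability is NP-complete.

For (c), the planar Ising problem is NP-hard with unit couplings and fields [6]. With integer data and $\varepsilon<1/\sum_ec_e$, Observation 2.1 shows that ε-optimal solutions are optimal. □

## 5. Concluding remarks

Theorem 2.2 identifies what an approximation scheme needs in order to yield ε-optimality: its error must be proportional to the change from a given solution. For labeling problems, that change has two parts. Newly violated edges are controlled by the loads in Corollary 3.6, and newly satisfied edges are controlled because they are rarely moved. A shifting argument that only loses a fraction of the total weight cannot replace this, since it applies equally to the two-layer grids of Proposition 4.4.

We leave three questions open. Our running time is quasi-polynomial when the number of labels or terminals is unbounded, and we do not know whether it can be made polynomial. We also do not know whether $1/\varepsilon$ can be removed from the exponent of $n$. Finally, our method does not give a polynomial-time ε-optimization scheme for the planar traveling salesman problem, where the unchanged parts of a tour carry connectivity over long distances.
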